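# How Often Must a User Be Moved? Egalitarian Bandit Assignment with Individual Move Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

In egalitarian bandit assignment, an agent places $U$ users on distinct arms out of $K$ and is judged by its worst-off user. We ask what regret is possible when no user may change arms more than $s$ times. For all $K>U$ and $q\ge1$, we determine to within one move the budget needed for regret $\tilde O(T^{1/(2-2^{-q})})$. For $K<5U/3$ we find the exact minimax exponent at every budget. In that range, extra users do not improve the exponent while $s\le K-U$, whereas each further move buys about $U/(K-U)$ rounds of learning. A pooled budget has no such threshold. Our policy, `EgalRelay`, lets users take turns exploring. With three more moves per user, the same exponents are attained without any lottery over users.

## 1 Introduction

In a stochastic multi-armed bandit (MAB), an agent learns the mean rewards of $K$ arms by playing them over $T$ time steps. Lim, Tan and Soh (2024) introduced a multi-user version, `EgalMAB`. At each time step the agent gives distinct arms to $U<K$ users, and it aims to maximize the smallest expected cumulative reward. Their policy `EgalUCB` has regret $O(\sqrt{(K-U)T\ln(T)/U})$, up to a term independent of $T$.

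`EgalUCB` obtains fairness by rotation, so each user changes arms at least $T(1-1/U)$ times. In the cloud-computing application that motivates the model, every change migrates a recurring job to another machine. A provider may therefore want to promise each customer at most $s$ migrations.

A cap on the total number of migrations does not keep this promise, because all of them could fall on one customer. Randomly relabelling the users does not keep it either. Relabelling equalizes expected rewards, but it leaves the largest number of moves unchanged. We are led to the following question.

> *How many times must each user be prepared to move for the agent to achieve a given egalitarian regret?*

Our contributions are as follows. Write $m=K-U$ for the number of spare arms. Section 3 defines the problem and Section 4 presents `EgalRelay`. In Sections 5 and 6 we show that, for $K<5U/3$ and $s\ge1$, the minimax regret is

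$$
\tilde\Theta\Bigl(T^{1/(2-2^{-q})}\Bigr),\qquad
q=\begin{cases}s-1,& s\le m,\\[2pt] m-1+\lfloor (s-m)U/m\rfloor,& s>m.\end{cases}
\tag{1}
$$

Pooling the same $Us$ moves would give $q=\lfloor (Us-1)/m\rfloor$. The difference arises because gaps of ever smaller size can displace the same user repeatedly, so every user must hold moves in reserve. For all other $K$ and $U$ we locate each transition to within one move, and we show that both possibilities occur. We also prove a finite-horizon bound that is explicit in $K$ and $U$, and a version that needs no lottery.

## 2 Related Works

**MAB with Limited Switching.** The closest work is that of Simchi-Levi and Xu (2023), which treats $U=1$. For fixed $K$, they prove that $s$ switches give the rate in (1) with $q=\lfloor(s-1)/(K-1)\rfloor$. The exponents, and the grid of sample sizes that we use, come from batched bandits (Perchet et al., 2016; Gao et al., 2019); see also Cesa-Bianchi et al. (2013). Our lower bound builds on two ideas of Simchi-Levi and Xu: every arm must be revisited at every time scale, and the last switch must be kept in reserve. Our contribution is to locate the transitions when several users have separate budgets.

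**MAB with Multiple Plays.** Switching has been studied in multiple-play models as an aggregate cost, both for stochastic rewards (Agrawal et al., 1990; Lee et al., 2026) and for adversarial ones (Dong and Tan, 2024). An aggregate cost does not record who moved. Our policy accepts and rejects arms in the manner of Bubeck et al. (2013).

**Fairness and Scheduling.** Lim et al. (2024) and Harada et al. (2025) study max-min objectives with unrestricted reassignment. With known means, sharing arms is a preemptive scheduling problem on machines of different speeds. Gonzalez and Sahni (1978) solve it with at most $2(U-1)$ preemptions in total, and Shachnai et al. (2005) study job-wise limits on preemptions. Our Lemma 8 uses the Gonzalez–Sahni idea of joining leftover machine time, arranged so that each user moves at most twice.

## 3 `EgalMAB` with Move Budgets

**Environment.** There are $K$ arms and $1\le U<K$ users. Put $m=K-U$ and $\bar m=\min\{U,m\}$. Rewards are independent. Those of arm $a$ have a fixed distribution with mean $\mu_a\in[0,1]$ and $1$-subgaussian noise. Let $A_*$ be a fixed set of $U$ best arms, and let $\mu_*$ be the sum of their means.

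**Agent Policy.** An *assignment* is an injection from users to arms. Arms in its range are *occupied*, and the others are *idle*. The agent knows $T$ and may randomize. At time $t$ it chooses an assignment $A_t=(A_{u,t})_u$ and observes every user's reward. User $u$ *moves* when $A_{u,t+1}\ne A_{u,t}$. A policy has *budget* $s$ if no user ever moves more than $s$ times, whatever rewards are observed.

**Egalitarian Objective.** Let $S_{u,T}$ be the cumulative reward of user $u$. Following Lim et al. (2024), the regret is

$$R_T=\frac{T\mu_*}{U}-\min_u\mathbb E[S_{u,T}].$$

Let $R_T^*(s)$ be its minimax value over policies with budget $s$.

The *loss* at time $t$ is $\mu_*-\sum_u\mu_{A_{u,t}}$, and $\Lambda_T$ denotes the total loss. A minimum is at most an average, so

$$R_T\ge \mathbb E[\Lambda_T]/U.\tag{2}$$

Equality holds if the policy starts by relabelling the users uniformly at random. We call this relabelling the *lottery*.

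Throughout, $\alpha_q=1/(2-2^{-q})$, so that $\alpha_0,\alpha_1,\alpha_2,\ldots$ equal $1,\frac23,\frac47,\ldots$. Asymptotic notation refers to $T\to\infty$ with all other parameters fixed. A tilde hides powers of $\ln T$.

## 4 `EgalRelay` Policy

We plan the moves in a game without noise, and then use samples to play the opponent's part.

**The Labelling Game.** Fix $q\ge1$. The arms are divided into an *accepted* set $G$, an *undecided* set $D$ and a *rejected* set $B$. Initially $D=[K]$. Write $k=U-|G|$ and $m'=m-|B|$, so that $|D|=k+m'$. An assignment is *admissible* if it occupies all of $G$ and none of $B$. A round has two parts.

1. All labels are erased. The agent plays admissible assignments one at a time, each occupying at least one unlabelled arm of $D$. After each assignment, an adversary gives real labels to the occupied unlabelled arms of $D$.
2. Once all of $D$ is labelled, sort the labels as $y_1\ge y_2\ge\cdots$. Arms with labels above $y_{k+1}$ are accepted, and arms with labels below $y_k$ are rejected.

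If $y_k>y_{k+1}$, then $D$ becomes empty. Otherwise the arms tied at $y_k$ remain in $D$, and $k,m'\ge1$ continue to hold.

After $q$ rounds, or as soon as $D$ is empty, the agent plays one final admissible assignment. It *wins* if no user has moved more than $s$ times. A round has at most $m+1$ assignments, and only the order of the labels matters. The game is therefore finite, and one side has a winning strategy.

**From a Strategy to a Policy.** Let $H\ge\bar m$ be an upper bound, over all rounds, on $\min\{k,m\}$ times the number of assignments in the round. The choice $H=\bar m(m+1)$ always works. Set

$$
L=2\ln(2KqT),\qquad x=\max\Bigl\{1,\Bigl(\frac{\bar mT}{qHL}\Bigr)^{\alpha_q}\Bigr\},\qquad \epsilon_j=x^{2^{-j}-1},\qquad n_j=\lceil L/\epsilon_j^2\rceil .
$$

After the lottery, the policy holds each assignment of round $j$ for $n_j$ time steps. It holds the final assignment until time $T$. Each arm of $D$ is estimated by the mean $\hat\mu_a$ of its first $n_j$ rewards in the round.

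Labels come from clustering these estimates into intervals, one estimate at a time. If the $i$-th estimate of round $j$ lies within $2^{K-i+1}\epsilon_j$ of an existing interval, extend the nearest interval to contain it and use that interval's label. Otherwise, open a new one-point interval and use the estimate as its label.

**The Relay Strategy.** An arm is *secure* if it is in $G$, or if $m'$ arms have received strictly smaller labels in the current round. An arm of the second kind is certain to be accepted. Users on secure arms are *sitters*, and the others are *walkers*. Let $w$ be the number of walkers, and let $b_u$ be the number of moves that user $u$ has left.

A *hop* vacates the arm of a walker $u$ and occupies a chosen idle arm, in one of two ways.

- If $b_u\ge2$, then $u$ moves to the idle arm.
- If $b_u=1$, then a sitter $v$ with $b_v\ge2$ moves to the idle arm, and $u$ spends her last move taking over the arm of $v$.

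Thus every walker has a move left. Secure arms are never vacated, so $w$ never increases. We call the state *$\rho$-safe* if at least $w$ users have $b_u\ge\rho$.

> **Algorithm 1: the strategy of `EgalRelay`.** Start from any assignment. In round $j$, put $\rho_j=\min\{m',\,q-j+1\}$ and keep the state $\rho_j$-safe while doing the following.
>
> 1. **Evict.** Hop from every occupied rejected arm to an idle arm outside $B$.
> 2. **Fill.** While some accepted arm is idle, hop to it. Then play the resulting assignment.
> 3. **Sweep.** While some arm of $D$ is unlabelled, hop to it and play. Among the arms from which a safe hop is possible, vacate one with the lowest label.
>
> After the last round, choose a set $F$ of $U$ arms that contains $G$ and avoids $B$. Move the users outside $F$ to its idle arms.

Evictions and fills take no time steps. Merging them into one change of assignment can only reduce the number of moves.

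## 5 Main Results

For $q\ge1$, define

$$
s_q=\max_{1\le r\le\min\{m,q\}}\Bigl(r+\Bigl\lceil\frac{(q-r+1)m}{U}\Bigr\rceil\Bigr)
=\begin{cases}
1+\lceil qm/U\rceil,& m\ge U,\\
q+1,& q\le m\le U,\\
m+\lceil (q-m+1)m/U\rceil,& m\le \min\{q,U\}.
\end{cases}
\tag{3}
$$

The $r$-th term shares $q-r+1$ sweeps of the idle arms among the users and leaves each user $r$ moves in reserve. The second expression follows because $r+(q-r+1)m/U$ is linear in $r$.

**Theorem 1 (Moves per User).** *For all $K>U\ge1$ and $q\ge1$, there is an integer $s_q^*\in\{s_q,s_q+1\}$ such that*

$$R_T^*(s)=\tilde O(T^{\alpha_q})\ \text{ if } s\ge s_q^*,\qquad R_T^*(s)=\Omega(T^{\alpha_{q-1}})\ \text{ if } s<s_q^*.$$

*We have $s_q^*=s_q$ in each of the following cases:*

- *(a) $\min\{q,U,m\}=1$;*
- *(b) $q\ge m$ and $U\ge m+2$;*
- *(c) $q\le m$ and $(q+1)m\le qU$.*

*We have $s_q^*=s_q+1$ in each of the following cases:*

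- *(d) $2\le q\le m\le U$ and $(q+1)m\ge qU+q+4$;*
- *(e) $q\ge2$, $U\ge3q$, and $U$ divides $K$.*

For $U=1$ this gives the thresholds $1+q(K-1)$ of Simchi-Levi and Xu. For given $U$ and $q$, cases (a)–(d) settle all but at most two values of $K\le2U-2$.

The extra move has a visible effect. One user with two arms and three moves has minimax regret $\tilde\Theta(T^{4/7})$. Six users with twelve arms and three moves each have minimax regret $\tilde\Theta(T^{2/3})$.

**Theorem 2 (Exact Exponent).** *If $K<5U/3$ and $s\ge1$, then $R_T^*(s)=\tilde\Theta(T^{\alpha_q})$ with $q$ given by (1).*

For comparison, we record what happens when only the total number of moves is limited.

**Proposition 3 (Pooled Budget).** *With at most $S\ge1$ moves in total, the minimax regret is $\tilde\Theta(T^{\alpha_q})$ with $q=\lfloor(S-1)/m\rfloor$.*

The table evaluates both formulas for $100$ users and $103$ arms.

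| Moves per user $s$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $q$ with individual budgets | 0 | 1 | 2 | 35 | 68 |
| $q$ with $100s$ pooled moves | 33 | 66 | 99 | 133 | 166 |

One move per user gives an exponent very close to $1/2$ if moves can be transferred, and linear regret if they cannot.

Letting the walkers hop in parallel gives a bound that also improves with the number of users.

**Theorem 4 (Finite-Horizon Upper Bound).** *For all $K>U\ge1$ and $q,T\ge1$, a parallel variant of `EgalRelay` with budget $s_q+1$ satisfies*

$$R_T\le 48\,q\,\frac{\bar m}{U}\Bigl(\frac{KL}{U}\Bigr)^{1-\alpha_q}T^{\alpha_q},\qquad L=2\ln(2KqT).$$

For $T\ge4$ and $q=\lceil\log_2\log_2T\rceil$, this bound is at most $96q\sqrt{mLT/U}$. So the guarantee of `EgalUCB` holds, up to logarithmic factors, with at most $3qK/U$ moves per user.

The preceding upper bounds use the lottery, under which some users may sit on better arms throughout. Three more moves remove this inequality.

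**Theorem 5 (Fairness without a Lottery).** *There is a deterministic policy with budget $s_q^*+3$ such that, uniformly over instances,*

$$\mathbb E\Bigl[\max_u\Bigl(\frac{T\mu_*}{U}-\sum_{t=1}^T\mu_{A_{u,t}}\Bigr)\Bigr]=\tilde O(T^{\alpha_q}).$$

The left side is at least $R_T$, so $s_q^*$ moves remain necessary for this stronger criterion.

## 6 Regret Analysis

This section states the lemmas and derives Theorems 1 and 2 from them. The remaining proofs are in Appendices A–C.

### 6.1 Upper Bounds

**Lemma 1.** *If the agent has a winning strategy in the $q$-round game, the corresponding policy has budget $s$. With $\kappa=2^K+2$, it satisfies*

$$\mathbb E[\Lambda_T]\le4\kappa\,(qHL)^{1-\alpha_q}(\bar mT)^{\alpha_q}.$$

It remains to show that Algorithm 1 never gets stuck. We use the potential $\Phi=\sum_u(b_u-1)^+$. It starts at $U(s-1)$, and every hop lowers it by exactly one.

**Lemma 2.** *Suppose that the state is $\rho$-safe and $w\ge1$.*

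*(i) If $\rho\ge2$, one hop can be made from the arm of each walker in any chosen set, leaving the state $(\rho-1)$-safe.*

*(ii) Let $e$ be an integer with*

$$1\le e\le\Phi-w(\rho-1)-(U-w)(\rho-2)^+.\tag{4}$$

*Then a hop to any idle arm can be made while keeping the state $\rho$-safe. Moreover, with the set of secure arms held fixed, any $e$ idle non-secure arms can be visited $\rho$-safely in at most $e/w+s-1$ stages of simultaneous hops.*

Evictions and the sweep together cost at most $m$ hops per round. Fills are the only other expense.

**Lemma 3.** *At every point of a run of Algorithm 1, the number $f$ of fills made so far satisfies $f\le\min\{U-1,\,2m-2\}$. Also, $f=0$ if $q=1$, and $f\le(q-1)m/(s-2)$ if $s\ge q+1\ge3$.*

**Lemma 4.** *Let $s\ge s_q$, and let $h$ be any applicable bound on $f$ from Lemma 3. If $qm+h\le U(s-1)$, then Algorithm 1 wins.*

### 6.2 Policy-Independent Lower Bounds

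The adversary in the game adapts to the agent, whereas a bandit instance is fixed in advance. The next lemma shows that this difference costs only a constant factor.

**Lemma 5.** *If the adversary has a winning strategy in the $q$-round game, then $R_T^*(s)=\Omega(T^{\alpha_{q-1}})$.*

We use two adversary strategies. The first waits until some user is short of moves, and then rejects her arm in each successive round.

**Lemma 6.** *If $s<s_q$, the adversary wins.*

The second makes users leave good arms before those arms can be recognized as good.

**Lemma 7.** *Let $2\le q\le m$ and $s\ge q+1$. The adversary wins if*

$$qm+\Bigl\lceil\frac{m-q}{s-q}\Bigr\rceil-3>U(s-1).$$

### 6.3 Locating the Thresholds

*Proof of Theorem 1.* Let $s_q^*$ be the least budget with which the agent wins. The two rates follow from Lemmas 1 and 5 and the equality case of (2).

Lemma 6 gives $s_q^*\ge s_q$. The term $r=1$ in (3) gives $qm\le U(s_q-1)$. Hence Lemma 4 applies with $s=s_q+1$ and $h=U-1$, and $s_q^*\le s_q+1$.

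Now take $s=s_q$.

(a) Lemma 4 applies with $h=0$.

(b) The term $r=m$ in (3) gives $qm+(m-1)(U-m)\le U(s-1)$. Lemma 4 therefore applies with $h=2m-2$.

(c) Here $s=q+1$, and by (a) we may assume $q\ge2$. Lemma 4 applies with $h=m$.

(d) Here $s=q+1$, and the condition of Lemma 7 reads $(q+1)m-q-3>qU$.

(e) Write $m=cU$, so that $s=1+qc$ and $U(s-1)=qm$. Since $m-q\ge3qc-q>3(s-q)$, the ceiling in Lemma 7 is at least $4$. ∎

*Proof of Theorem 2.* The hypothesis is $3m<2U$. If $q=1$ or $m=1$, case (a) applies. If $2\le q\le m$, case (c) applies. If $q\ge m\ge2$, then $U>3m/2\ge m+1$, so case (b) applies. Hence $s_q^*=s_q$ for every $q$.

By (3), the largest $q$ with $s_q\le s$ is the value in (1), with $q=0$ if there is none. Apply the upper bound of Theorem 1 at $q$ and its lower bound at $q+1$. For $q=0$, use $R_T\le T$. ∎

## 7 Discussion

Individual move budgets change the exponent of egalitarian regret. When $K<5U/3$, each of the first $K-U$ moves buys at most one round of learning, however many users there are. Beyond that point the users can share the work of exploration. The following questions remain open.

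**The last move.** Outside cases (a)–(e), which notably leave out most $K>2U$, we have no closed form for the choice between $s_q$ and $s_q+1$. Lemmas 4 and 7 decide further cases, and any single case can be decided by solving the finite game.

**Growing populations.** The constant in Lemma 5 is at least exponentially small in $K$. Our lower bounds therefore do not say how long the horizon must be before the thresholds matter in a large system. We have also not determined the logarithmic factors.

**The cost of avoiding a lottery.** We do not know whether fewer than three extra moves suffice in Theorem 5.

## References

- R. Agrawal, M. Hegde and D. Teneketzis. Multi-armed bandit problems with multiple plays and switching cost. *Stochastics and Stochastic Reports*, 1990.
- S. Bubeck, T. Wang and N. Viswanathan. Multiple identifications in multi-armed bandits. *ICML*, 2013.
- N. Cesa-Bianchi, O. Dekel and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.
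- Y. Dong and V. Y. F. Tan. Adversarial combinatorial bandits with switching costs. arXiv:2404.01883, 2024.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- T. Gonzalez and S. Sahni. Preemptive scheduling of uniform processor systems. *Journal of the ACM*, 1978.
- T. Harada, S. Ito and H. Sumita. Bandit max-min fair allocation. arXiv:2505.05169, 2025.
- C. Lee, X. Chao and I. Duenyas. Sequential hiring of contingent workers through learning-based optimization. arXiv:2606.18438, 2026.
- E. Lim, V. Y. F. Tan and H. Soh. Stochastic bandits for egalitarian assignment. arXiv:2410.05856, 2024.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.
- H. Shachnai, T. Tamir and G. J. Woeginger. Minimizing makespan and preemption costs on a system of uniform machines. *Algorithmica*, 2005.
- D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. *Management Science*, 2023. arXiv:1905.10825.

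## A Proofs of Upper Bounds

### Proof of Lemma 1

The strategy wins against all labels, so the budget holds whatever the rewards are.

Let $\mathcal E$ be the event that, for every $j$, each estimate of round $j$ is within $\epsilon_j$ of its mean. There are at most $Kq$ estimates, each based on fresh rewards. Hence $\mathbb P(\mathcal E^c)\le2Kq\,e^{-L/2}=1/T$.

Put $r_i=2^{K-i+1}\epsilon_j$. After $i$ estimates of round $j$, distinct intervals are more than $r_i$ apart. This follows by induction: an extension shrinks a gap larger than $r_{i-1}=2r_i$ by at most $r_i$, and a new interval is more than $r_i$ from the others. So all gaps exceed $2\epsilon_j$, and each interval has length at most $\sum_{i\ge2}r_i\le2^K\epsilon_j$. On $\mathcal E$, a strictly larger label therefore implies a strictly larger mean, and equal labels imply means within $\kappa\epsilon_j$.

We claim that on $\mathcal E$, after round $j$,

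$$G\subseteq A_*,\qquad B\cap A_*=\emptyset,\qquad |\mu_a-\mu_{a'}|\le\kappa\epsilon_j\ \text{ for all }a,a'\in D.\tag{5}$$

This holds for $j=0$ because $\epsilon_0=1$. If it holds before a round, then $D$ contains exactly $m'$ arms outside $A_*$. A newly accepted arm has a strictly larger mean than $m'$ arms of $D$. If it were outside $A_*$, those arms would be outside too, giving $m'+1$ such arms. The argument for rejected arms is symmetric, and the arms remaining in $D$ have equal labels. This proves (5).

Under (5), an admissible assignment differs from $A_*$ by at most $\min\{k,m\}$ exchanges within $D$. Its loss is thus at most $\min\{k,m\}\kappa\epsilon_j$. Since $n_j\epsilon_{j-1}\le2Lx$, on $\mathcal E$ we obtain

$$\Lambda_T\le2\kappa qHLx+\kappa\bar mT\epsilon_q.$$

If $\bar mT\ge qHL$, then $\bar mT\epsilon_q=qHLx=(qHL)^{1-\alpha_q}(\bar mT)^{\alpha_q}$. The event $\mathcal E^c$ adds at most $\bar m\le qHLx$ to the expectation, and the bound follows. If $\bar mT<qHL$, it follows from $\Lambda_T\le\bar mT$. ∎

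### Proof of Lemma 2

Call a user *strong* if $b_u\ge\rho$, and *weak* otherwise. There are at least $w$ strong users, so each weak walker can be paired with a different strong sitter. Together with the strong walkers, taken singly, this gives $w$ disjoint *teams*. Define the *capacity* of a team as

$$\sum_{u\in\text{team}}(b_u-1)-(\rho-1).$$

Each capacity lies in $[0,s-1]$.

The members of a team hop in turn, starting with the walker. Each continues until she has one move left, and the next member with at least two moves then relieves her. The last member is strong, and she hops only when the others have no hops left. She therefore stays strong as long as the team makes no more hops than its capacity. If $\rho\ge2$, one further hop is possible and leaves her at least $\rho-1$ moves. This proves (i).

For (ii), append unused strong sitters, one at a time, to teams of capacity below $e/w$. Stop when there is no such sitter or no such team. The description of a team's hops still applies, and every capacity is at most $e/w+s-1$.

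The capacities sum to at least $e$. This is clear if each is at least $e/w$. Otherwise only weak sitters are unused, each contributes at most $(\rho-2)^+$ to $\Phi$, and (4) gives the claim. Divide the $e$ hops among the teams within their capacities, and run the teams in parallel. Any team of positive capacity can make the single hop. ∎

### Proof of Lemma 3

Each fill lowers $w$ by one. After a fill we still have $w\ge U-|G|\ge1$, so $f\le U-1$. Round 1 has no fills, which settles the case $q=1$.

Suppose that the first fill occurs in round $j+1\le q$. Then some arm accepted in round $j$ was vacated during the sweep of that round. Let $a$ be the last such arm to be vacated. Let $m'$ refer to round $j$, and let $k'\ge1$ be the value of $k$ in round $j+1$.

Exactly $k'+m'$ undecided arms of round $j$ are not accepted, and all receive smaller labels than $a$. When $a$ was vacated it was not secure. At that moment at most $m'-1$ arms had smaller labels, and at most $m'$ arms were unlabelled. Therefore $k'\le m'-1$. In particular, there are no fills if $m=1$.

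Round $j+1$ has at most $m$ fills, after which $w=k'$. At most $k'-1\le m-2$ fills can follow. Hence $f\le2m-2$.

For the last bound, consider the moment just before $a$ was vacated. Let $z$ be the number of users on arms that are still not accepted at the end of round $j$. These users are walkers whose arms have smaller labels than $a$. Each has $1\le b_u\le\rho_j$, since otherwise she could have hopped safely and the sweep would not have chosen $a$.

So $\Phi$ has fallen by at least $z(s-\rho_j)$, while at most $jm$ hops have been made. Using $\rho_j\le q-j+1$, $j\le q-1$ and $s\ge q+1$, we get

$$z\le\frac{jm}{s-q-1+j}\le\frac{(q-1)m}{s-2}.$$

By the choice of $a$, at most $z+1$ users are walkers at the end of round $j$. Hence $f\le z$. ∎

### Proof of Lemma 4

The initial state is $\rho_1$-safe because $s\ge s_q\ge\rho_1$. The sequence $(\rho_j)$ is non-increasing.

If round $j$ needs evictions, then $B$ has just grown, so $1\le\rho_j\le\rho_{j-1}-1$. There are enough idle arms outside $B$ because $|B|\le m$. Lemma 2(i) supplies the evictions.

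Now suppose that a fill or a sweep hop is due in round $j$. We first check that $w\ge1$. Before the sweep, this follows from $|G|<U$. During the sweep, if all occupied arms were secure, the $k$ occupied arms of $D$ would lie above $m'$ labelled arms. All of $D$ would then be labelled already.

Let $e\ge1$ be the number of sweep hops still to be made in this round, and write $\rho=\rho_j$. Each round has at most $|B|$ evictions and exactly $m-|B|$ sweep hops. Thus

$$\Phi\ge U(s-1)-jm-f+e.$$

If $\rho=1$, then (4) follows from $qm+f\le U(s-1)$.

If $\rho\ge2$, the term $r=\rho$ in (3) gives $jm\le(q-\rho+1)m\le U(s-\rho)$. Also $f\le U-w$, because each fill lowers $w$. Therefore

$$\Phi\ge U(\rho-1)-(U-w)+e=w(\rho-1)+(U-w)(\rho-2)+e,$$

which is again (4). In both cases Lemma 2(ii) supplies the hop.

Finally, every user outside $F$ is a walker and so has a move left. ∎

### Proof of Theorem 4

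Take $s=s_q+1$, so that $s\le qK/U+2\le3qK/U$. Modify Algorithm 1 by regarding only the arms of $G$ as secure, and by running each sweep in parallel as in Lemma 2(ii).

The bound $f\le U-1$ still holds, and the proof of Lemma 4 verifies (4) for the entire sweep. So this strategy wins. During a sweep $w=k$, so a round has at most $m/k+s$ assignments. Since $m\le\bar mK/U$, we may take

$$H=4q\bar mK/U\ \ge\ m+\bar ms.$$

This strategy ignores labels until a round ends, which permits a sharper labelling rule. Sort the estimates of round $j$ as $\hat y_1\ge\hat y_2\ge\cdots$. If $\hat y_k-\hat y_{k+1}>2\epsilon_j$, use the estimates as labels. Otherwise, give label $1$ to estimates above $\hat y_{k+1}+2\epsilon_j$, label $-1$ to estimates below $\hat y_k-2\epsilon_j$, and label $0$ to the rest. The last group includes ranks $k$ and $k+1$.

On $\mathcal E$, a newly accepted arm is strictly better than $m'$ undecided arms, and a newly rejected arm is strictly worse than $k$ of them. The estimates of the arms that remain undecided span at most $4\epsilon_j$. So (5) holds with $\kappa=6$, and the calculation in Lemma 1 gives

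$$R_T\le\frac{24}{U}\Bigl(\frac{4q^2\bar mKL}{U}\Bigr)^{1-\alpha_q}(\bar mT)^{\alpha_q}.$$

The theorem follows from $(4q^2)^{1-\alpha_q}\le2q$. ∎

## B Proofs of Lower Bounds

### Proof of Lemma 5

Fix a winning strategy of the adversary. The agent has finitely many lines of play against it, so the strategy uses finitely many labels. By an order-preserving change, we may assume that they lie in $\{1/M,\ldots,(M-1)/M\}$, with $M$ independent of $T$. Fix a policy with budget $s$, and let $T$ be large.

**Instances.** In this proof put $x=T^{\alpha_{q-1}}$, and define

$$t_j=x^{2-2^{1-j}}\quad(0\le j\le q),\qquad \delta_j=\frac1{q\sqrt{t_{j-1}}}\quad(1\le j\le q).$$

Then $t_0=1$, $t_q=T$, $t_{j-1}=o(t_j)$ and $t_j\delta_j=x/q$.

A table $\ell\in\{0,1/M,\ldots,1\}^{K\times q}$ defines a unit-variance Gaussian instance with means $\mu_a^\ell=\sum_j\ell_{a,j}\delta_j\in[0,1]$. For large $T$ we have $\sum_{i>j}\delta_i\le\delta_j/(2M)$. The means are therefore ordered lexicographically by the rows of $\ell$. Rows that first differ in column $j$ give a gap of at least $\delta_j/(2M)$.

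**An auxiliary process.** Divide time into windows $I_j=(t_{j-1}/2,\,t_j/2]$ for $1\le j\le q$, and $I_{q+1}=(T/2,T]$. We run the policy and play round $j$ of the game during $I_j$. Call $t\in I_j$ *regular* if $A_t$ is admissible for the partition left by round $j-1$.

Start with the zero table. At a regular time in $I_j$, with $j\le q$, suppose that $A_t$ occupies an undecided arm not yet labelled in round $j$. Then submit $A_t$ to the adversary and write the new labels in column $j$. At every time step, draw the rewards using the means of the table after any such update.

Stop in either of the following cases.

1. The number of irregular times in a window $I_j$, with $j\ge2$, reaches $\lceil t_{j-1}/2\rceil$.
2. A window $I_j$, with $j\le q$, ends while some undecided arm $a$ is unlabelled. In this case set $\ell_{a,j}=1$ for the first such arm.

The process always stops. Otherwise the last round of the game, say round $j$, would be completed, and $I_{j+1}$ would contain a regular time. The assignment at that time would finish the game. The whole play would be a subsequence of $(A_t)$ and so would respect the budget. This is impossible against a winning adversary.

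**Loss under the final table.** Suppose that the process stops in $I_j$, and consider the partition left by round $j-1$. The rows of $D$ agree in the columns before $j$. Within those columns, each row of $G$ is lexicographically above each row outside $G$. Likewise, each row of $B$ is below each row outside $B$.

An inadmissible assignment can thus be improved by at least $\delta_{j-1}/(2M)$ through one exchange. In case 1, the total loss is at least $x/(4qM)$.

In case 2, the window has at least $t_j/3$ regular times. At each of them, $a$ is idle and another arm of $D$, with a smaller entry in column $j$, is occupied. The total loss is at least $x/(6qM)$.

**Change of measure.** Let $\mathbb Q$ be the law of the auxiliary process. For some table $\ell$, the event $E$ that the process stops with final table $\ell$ has $\mathbb Q(E)\ge(M+1)^{-Kq}$. Let $\mathbb P_\ell$ be the law of the policy on the fixed instance $\ell$. The running table and the stopping time are functions of the assignments, so $E$ is also defined under $\mathbb P_\ell$.

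Index the rewards drawn up to the stopping time by $i$. For the arm that produces reward $i$, let $\eta_i$ be its mean under the running table minus its mean under $\ell$. Let $\xi_i$ be the reward minus its mean under $\ell$. Each $\eta_i$ is determined before reward $i$ is drawn, and the likelihood ratio is

$$Z=\frac{d\mathbb Q}{d\mathbb P_\ell}=\exp\Bigl(\sum_i\eta_i\xi_i-\tfrac12\sum_i\eta_i^2\Bigr).$$

On $E$, consider a draw from an arm whose row is not yet final. Let $j$ be the first column of that row still to be written. Then $|\eta_i|\le2\delta_j$, and the draw occurs before $I_j$ or at an irregular time of $I_j$. There are at most $2t_{j-1}$ such draws for each arm and each $j$. Hence, on $E$,

$$\sum_i\eta_i^2\le K\sum_{j=1}^q8t_{j-1}\delta_j^2\le8K.$$

The variable $\exp(2\sum_i\eta_i\xi_i-2\sum_i\eta_i^2)$ has mean one under $\mathbb P_\ell$. It follows that $\mathbb E_\ell[Z^2\mathbb 1_E]\le e^{8K}$. By the Cauchy–Schwarz inequality, $\mathbb P_\ell(E)\ge e^{-8K}\mathbb Q(E)^2$. Combining this with (2), the regret on instance $\ell$ satisfies

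$$R_T\ge\frac{e^{-8K}(M+1)^{-2Kq}}{6qMU}\,T^{\alpha_{q-1}}.\qquad\blacksquare$$

### Discoveries and pursuit

The next proofs share two notions. A *discovery* is a move onto an unlabelled arm of $D$, made at an assignment that is not the first of its round. Each round has exactly $m'$ discoveries.

Suppose that round $j$ ends with $G=\emptyset$, and let $r\le\min\{m',q-j\}$. The adversary can then *pursue* any user for $r$ rounds. In each of them it gives label $0$ to the arm she holds in the first assignment, and label $1$ to every other undecided arm. Her arm is rejected, and $G$ stays empty unless the rounds end. She must therefore move at least $r$ times after the first assignment of round $j+1$.

### Proof of Lemma 6

By (3), there is $1\le r\le\min\{m,q\}$ with $(q-r+1)m>U(s-r)$. The adversary begins by giving every arm label $1$, so each round has $m$ discoveries. By the pigeonhole principle, in some round $j\le q-r+1$ a user makes a discovery after which she has moved at least $s-r+1$ times.

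At the first such discovery, the adversary gives her new arm label $0$. All other arms in that round still get label $1$. Her arm is rejected, so she must leave it no later than the first assignment after round $j$.

Since $r-1\le\min\{m-1,q-j\}$, pursuit forces another $r-1$ moves. She moves at least $s+1$ times in total. ∎

### Proof of Lemma 7

In round 1, the adversary gives label $1$ to $U-1$ arms of the first assignment and label $0$ to all other arms. Call these arms *high* and *low*, respectively. Number the $m$ discoveries of the round in order, breaking ties arbitrarily.

Suppose that the user making discovery $i<m$ is left with fewer than $r=\min\{m-i,q\}$ moves. The adversary then changes its plan and gives label $1$ to the remaining $m-i$ arms. At least $U$ arms now have label $1$, so all $i+1$ low arms are rejected and she must move. If $r\ge2$, then $G=\emptyset$ and $m'=m-i-1\ge r-1$. Pursuit forces another $r-1$ moves, and the adversary wins.

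We may therefore assume that this never happens. Two facts follow.

- No user makes more than $s-q$ of the first $m-q$ discoveries. So at least $p=\lceil(m-q)/(s-q)\rceil$ users make a discovery in round 1.
- A user's $(s-1)$-th discovery in round 1 must be one of the last two of that round. So at most two users make $s-1$ or more discoveries in round 1.

Round 1 accepts the high arms and rejects nothing. From then on, every admissible assignment has exactly one user on a low arm. In later rounds the adversary gives equal labels, except that the last arm discovered in round $q$ receives a smaller one. There are $qm$ discoveries in total. Suppose that the agent wins.

Every user who makes a discovery must move again after her last one. For the final discoverer, this is because her arm is rejected. Every other user is on a high arm at the time of the final discovery. Hence each user makes at most $s-1$ discoveries.

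At least $p-1$ users make a discovery in round 1 and start round 2 on a high arm. Each of them has by then made a move that is not a discovery. If she makes a later discovery, she needs a second such move, and so makes at most $s-2$ discoveries. If she does not, the same bound holds, with at most two exceptions.

Thus $qm\le U(s-1)-(p-3)$, contrary to the hypothesis. ∎

## C Pooled Budgets and Fairness without a Lottery

### Proof of Proposition 3

The proofs of Lemmas 1 and 5 apply to any limit on moves that is inherited by subsequences. It therefore suffices to show that the $q$-round game needs exactly $qm+1$ moves in total.

The adversary forces this many by giving equal labels throughout, except for a smaller label at the last discovery of round $q$.

For the upper bound, the agent always moves the user on the lowest-labelled occupied arm of $D$ to an unlabelled arm. By induction, the $k-1$ largest labels seen in the round, counted with multiplicity, are on occupied arms. At the end of the round, one move therefore restores admissibility.

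If another round follows, at most $k-1$ arms have just been accepted, and all of them are occupied. The restoring move is then needed only if an arm was rejected. In that case the next round costs at most $1+m'\le m$ moves. Every round thus costs at most $m$ moves, and the final assignment costs at most one. ∎

### Sharing known values

**Lemma 8.** *Let $U$ arms have values $z_1,\ldots,z_U$, and let $d$ be a convex combination of permutations of $z$. There is a schedule of assignments on the time interval $[0,1]$ in which each user $i$ collects exactly $d_i$ and moves at most twice.*

*Proof.* Sort both vectors in non-increasing order. Then $\sum_{i\le n}(z_i-d_i)\ge0$ for all $n$, with equality at $n=U$. If $z_i=d_i$, leave user $i$ on arm $i$. Call each other index a *surplus* or a *deficit*, according to the sign of $z_i-d_i$. If there is no deficit, we are done.

We process the indices of each kind in increasing order. Let $J$ be the processed set, $n$ its last deficit, and $p$ its last surplus. We maintain the following invariant:

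- Every user in $J\setminus\{n\}$ has been scheduled correctly on the arms of $J$.
- The unused time on those arms is arm $n$ during $[0,\tau]$ and arm $p$ during $[\tau,1]$, for some $\tau$.

The value $v$ of the unused time then satisfies $v-d_n=\sum_{i\in J}(z_i-d_i)$. Initially $J$ contains only the first deficit and $\tau=1$, so no $p$ is needed.

*Case 1: $v<d_n$.* The prefix inequality at $n$ shows that the next surplus $p'$ exists and is smaller than $n$. Give user $p'$ the arms $p',n,p$ in that order, switching at $\tau'\in[0,\tau]$ and at $\tau$. She collects $v<d_n\le d_{p'}$ when $\tau'=0$, and at least $z_{p'}>d_{p'}$ when $\tau'=\tau$. Choose $\tau'$ so that she collects exactly $d_{p'}$. The invariant now holds with $(n,p',\tau')$.

*Case 2: $v\ge d_n$ and a next deficit $n'$ exists.* Give user $n$ the arms $n,p,n'$ in that order, switching at $\tau$ and at $\tau'\in[\tau,1]$. She collects at most $z_n<d_n$ when $\tau'=\tau$, and $v\ge d_n$ when $\tau'=1$. Choose $\tau'$ so that she collects exactly $d_n$. The invariant now holds with $(n',p,\tau')$.

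*Case 3: $v\ge d_n$ and no deficit remains.* Since $\sum_i(z_i-d_i)=0$, no surplus remains either, and $v=d_n$. Give the unused time to user $n$. ∎

### Proof of Theorem 5

Run the policy of Lemma 1 with budget $s_q^*$, but omit the lottery. Let $F$ be the set of arms in its final assignment. Hold that assignment for $n_q$ time steps to obtain fresh estimates $(\hat\mu_a)_{a\in F}$, clipped to $[0,1]$. Let $\bar\mu$ be their average.

This ends at a time $t_0\le(q(m+1)+1)n_q=o(T)$, so we may assume $Ut_0<T$. With probability at least $1-2/T$, the event $\mathcal E$ holds and all the fresh estimates are accurate to $\epsilon_q$. The complementary event contributes at most $2$ to the expectation in the theorem.

For $t\le t_0$, define $A'_t$ from $A_t$ by replacing the occupied arms outside $F$ with the idle arms of $F$. These modified assignments are used only for accounting. Put

$$v_u=\sum_{t\le t_0}\hat\mu_{A'_{u,t}},\qquad d_u=\frac{T\bar\mu-v_u}{T-t_0}.$$

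The vector $(T-t_0)d$ is the sum of $(T-Ut_0)\bar\mu\mathbf 1$ and, for each $t\le t_0$, the $U-1$ nontrivial cyclic shifts of $(\hat\mu_{A'_{u,t}})_u$. So $d$ is a convex combination of permutations of the estimates.

Play the schedule of Lemma 8, rescaled to $[t_0,T]$, with the switching times rounded down. Each user needs at most one move to enter this schedule and two within it. Her estimated reward after $t_0$, added to $v_u$, is within $2$ of $T\bar\mu$.

The set $F$ is admissible in every round, because $G$ and $B$ only grow. Each replacement in $A'_t$ therefore exchanges two arms that were undecided at time $t$. By (5), the replacements change any user's cumulative mean by at most

$$\sum_{j=1}^q(m+1)n_j\kappa\epsilon_{j-1}\le2\kappa q(m+1)Lx.$$

By (5) again, the average mean on $F$ is at least $\mu_*/U-\kappa\epsilon_q$. Replacing estimates by means costs at most $T\epsilon_q$ in a user's total and at most $T\epsilon_q$ in $T\bar\mu$. On the good event, every user therefore satisfies

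$$\frac{T\mu_*}{U}-\sum_{t=1}^T\mu_{A_{u,t}}\le2\kappa q(m+1)Lx+(\kappa+2)T\epsilon_q+2=\tilde O(T^{\alpha_q}).\qquad\blacksquare$$
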